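# A Short Proof of the Convergence Rate of Sequential $\ell_1$-Penalized Censored Quantile Regression with Norm-Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen and Feng (2025, Theorem 3.2) bound the error of sequential $\ell_1$-penalized censored quantile regression uniformly over a grid of quantiles. Their covariates are normalized, bounded in Euclidean norm, and satisfy a restricted eigenvalue condition. We prove their bound, for their range of penalty levels, from one exponential moment inequality and convexity. The proof is nonasymptotic and gives $C_{\sup}=1$ for their constant. Their density assumption cannot hold as printed, so we use its local version. We also state two conditions that their argument uses tacitly: the starting quantile is uncensored, and the selection cutoff dominates the error bound. Counterexamples show that neither condition can be omitted. Like the original statement, the result does not cover $p>n$.

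**Keywords:** quantile regression, censoring, sequential estimation, $\ell_1$ penalty

**JEL Codes:** C14, C24, C34

## 1 Introduction

When an outcome is censored from below, quantile regression remains valid on the observations whose conditional quantile lies above the censoring point. Chen (2018) finds these observations by moving down a grid of quantile indices, with each fit selecting the subsample for the next. Zhang, Chen and Feng (2025), henceforth ZCF, add an $\ell_1$ penalty and use the procedure as the first stage of a quantile selection model. Their main result, Theorem 3.2, is a convergence rate that is uniform over the grid.

Their proof passes through six auxiliary results. It bounds the score, places the estimator in a cone, establishes identification there, and controls an empirical process by symmetrization and contraction. It also imports results from Belloni and Chernozhukov (2011) and Feng (2024).

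This paper proves the bound with one lemma. Given the covariates, there are at most $(n+1)^p$ subsamples that a linear fit can select. On each subsample that avoids censored quantiles, Hoeffding's lemma bounds an exponential moment of the excess loss, which handles curvature and noise together. We then examine the objective on a sphere around the true coefficient. Inside the cone, curvature makes the objective larger than at the center, and outside the cone the penalty does. Convexity keeps the estimator inside the sphere, so we never need to show that it lies in the cone.

The union bound over subsamples also closes a gap. In their Appendices A.1 and B.2, ZCF remove the estimated selector from inside the absolute value of a signed sum, which need not give an upper bound.

The hypotheses need some care. We replace ZCF's lower bound on a density over the whole real line by a local bound. We assume an uncensored starting quantile and a cutoff that dominates the error bound, and we prove that the estimator can be inconsistent if either condition is dropped. Finally, ZCF's assumptions imply $p\le C_X^2$, where $C_X$ bounds the Euclidean norm of the covariates. Our proof uses this inequality, and allows both sides to grow with $n$.

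### 1.1 Literature review

Censored quantile regression goes back to Powell (1986). The induction along the grid is due to Chen (2018). Wang (2026) studies an unpenalized series version, and imposes an initial condition and a cutoff condition of the kind used here. The weighted penalty and the cone follow Belloni and Chernozhukov (2011). Müller and van de Geer (2016) and Hong (2023) treat other penalized estimators under fixed censoring. We know of no proof of ZCF's theorem apart from theirs.

The individual devices in our proof are known. Combining an exponential moment of the excess loss with a union bound is a standard route to fast rates (van Erven et al. (2015)), closely related to the quadratic offset of Liang et al. (2015). The integral form of the loss is that of Knight (1998), and localization by convexity appears in Hjort and Pollard (1993). Chinot et al. (2020) let curvature dominate in some directions and the penalty in others. Their theorem for penalized empirical risk minimization concerns an i.i.d. sample, whereas our subsample depends on the outcomes. Our contribution is to combine these devices into a direct proof for the sequential estimator, together with the counterexamples. The second counterexample exploits fits that interpolate censored observations. Fitzenberger (1994) used the interpolation property to expose difficulties with iterative linear programming.

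### 1.2 Plan of this paper

Section 2 defines the estimator, and Section 3 states the assumptions and results. Appendix A contains the entire proof of the rate. Appendix B contains the counterexamples, which that proof does not use.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. Set $\hat\sigma_j^2=n^{-1}\sum_i x_{ij}^2$ and $\|\gamma\|_{1,n}=\sum_j\hat\sigma_j|\gamma_j|$. The restriction of $\Delta$ to an index set $S$ is $\Delta_S$, and $e_j$ is the $j$th unit vector. The check function is $\rho_v(u)=(v-1\{u<0\})u$. Throughout, $\ell=\log((p+1)n)$, and "w.p.a.1" means with probability approaching one.

## 2 The estimator

Only the censored equation of ZCF's model enters their theorem. We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X\in\mathbb R^p$ and

$$Y=\max\{Y^*,0\},\qquad P\big(Y^*\le X'\gamma_0(v)\mid X\big)=v\quad\text{for }v\in\mathcal U\subset(0,1).\tag{2.1}$$

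This covers their specification $Y^*=X'\gamma_0(V)$, in which $V$ is uniform and independent of $X$, and $X'\gamma_0(\cdot)$ is strictly increasing.

Fix a grid $v_0>\dots>v_{L_n}$ in $\mathcal U$ and a cutoff $\delta_n>0$. Let $\hat\gamma(v_l)$ be any solution of

$$\min_{\gamma\in\mathbb R^p}\ \frac1n\sum_{i\in\hat J_l}\rho_{v_l}(Y_i-X_i'\gamma)+\frac\lambda n\|\gamma\|_{1,n},\tag{2.2}$$

where $\hat J_0=\{1,\dots,n\}$ and $\hat J_l=\{i:X_i'\hat\gamma(v_{l-1})>\delta_n\}$ for $l\ge1$. ZCF write these minimizers with a tilde in their (2.13)–(2.14), and with a hat in the proof of their Theorem 3.2.

## 3 Asymptotic Results

The first three assumptions are taken from ZCF's Assumptions 4(iii) and 5–8. We abbreviate their $s^\gamma$ and $\mathcal E_X$ to $s$ and $\mathcal E$.

**Assumption 1.** *$\|X\|\le C_X$ almost surely, and $Ex_{ij}^2=1$ for every $j$. For some $\mathcal E\in(0,1)$, the event $\Omega=\{\max_j|\hat\sigma_j-1|\le\mathcal E\}$ holds w.p.a.1.*

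**Assumption 2.** *For $v\in\mathcal U$, the support $S(v)$ of $\gamma_0(v)$ has at most $s$ elements, and $\gamma_0$ is $C_L$-Lipschitz on $\mathcal U$. The grid satisfies $v_{l-1}-v_l\le\delta_n/(3C_LC_X)$ and $L_n=o(\sqrt n)$.*

Define the cone

$$\mathcal A_v=\Big\{\Delta\in\mathbb R^p:\ \|\Delta_{S(v)^c}\|_1\le\frac{1+\mathcal E}{\mathcal E(1-\mathcal E)}\|\Delta_{S(v)}\|_1\Big\}.$$

**Assumption 3.** *For some $\delta_0>3\delta_n$, the form $Q_v(\Delta)=E[1\{X'\gamma_0(v)>\delta_0\}(X'\Delta)^2]$ satisfies*

$$\inf_{v\in\mathcal U}\ \inf_{0\ne\Delta\in\mathcal A_v}\frac{Q_v(\Delta)}{\|\Delta\|^2}=\sigma_{\min}^2\in(0,\infty).$$

The requirement on $\delta_0$ is the one in ZCF's Appendix A.2. Since the infimum is finite, some $S(v)$ contains an index $j$. Then $e_j\in\mathcal A_v$ and $Q_v(e_j)\le1$. Also $p=E\|X\|^2$. Hence

$$s\ge1,\qquad\sigma_{\min}\le1,\qquad1\le p\le C_X^2.\tag{3.1}$$

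**Assumption 4.** *For every $v\in\mathcal U$, the conditional density of $Y^*-X'\gamma_0(v)$ given $X$ is almost surely at least $\underline f>0$ on $[-\delta_n,\delta_n]$.*

ZCF's Assumption 4(ii) asks for this lower bound on all of $\mathbb R$. No density has that property, so their theorem is vacuous if read literally. Assumption 4 is the weaker, local condition.

We use ZCF's range of penalty levels,

$$C_\lambda\sqrt{n\ell}\le\lambda\le C_\lambda'\sqrt{n\ell},\qquad C_\lambda=2\sqrt2\Big(\frac{1+\mathcal E}{1-\mathcal E}\Big)^2,\tag{3.2}$$

and their radius with $C_{\sup}=1$,

$$t=\frac{3(C_X\vee1)^2}{\sigma_{\min}^2\underline f}\big(1+(1+\mathcal E)C_\lambda'\big)\sqrt{\frac{s\ell}{n}}.\tag{3.3}$$

**Assumption 5.** *(i) $X'\gamma_0(v_0)\ge0$ almost surely. (ii) $C_Xt\le2\delta_n/3$.*

ZCF do not list these conditions, but their argument relies on both. They treat the fit at $v_0$ as an uncensored quantile regression, which is part (i). The proof of their Lemma 3.1 takes the estimation error to be at most $\delta_n/(3C_X)$, and part (ii) asks only that $t$ be at most twice this. For a fixed design, part (ii) holds for large $n$ whenever $\delta_n/\sqrt{\log n/n}\to\infty$. Their Assumption 6 already requires $\sqrt n\,\delta_n\to\infty$.

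To state the lemma, put

$$q_{li}=X_i'\gamma_0(v_l),\qquad Z_{li}(\Delta)=\rho_{v_l}(Y_i-q_{li}-X_i'\Delta)-\rho_{v_l}(Y_i-q_{li}).$$

The *candidate* subsamples are the full sample when $l=0$, and the sets $\{i:X_i'\beta>\delta_n\}$, $\beta\in\mathbb R^p$, when $l\ge1$. Let $\mathcal J_l$ consist of the candidates $J$ with

$$\{i:q_{li}>\delta_0\}\subseteq J\subseteq\{i:q_{li}\ge0\}.\tag{3.4}$$

The family $\mathcal J_l$ depends on the covariates only.

**Lemma 3.1** (Excess loss). *Under Assumptions 1–5, the following holds with probability at least $1-2(L_n+1)/n$. For all $0\le l\le L_n$, all $J\in\mathcal J_l$ and all $\Delta$ with $\|\Delta\|=t$,*

$$\sum_{i\in J}Z_{li}(\Delta)\ \ge\ \frac{n\underline f}{3}Q_{v_l}(\Delta)-\frac{3p\ell}{\underline f}.$$

*Proof.* See Section A.1. □

**Theorem 3.1** (Convergence rate). *Under Assumptions 1–5 and (3.2), with probability at least $P(\Omega)-2(L_n+1)/n$, and hence w.p.a.1,*

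$$\max_{0\le l\le L_n}\|\hat\gamma(v_l)-\gamma_0(v_l)\|^2\le\left(\frac{3(C_X\vee1)^2}{\sigma_{\min}^2\underline f}\right)^2\big(1+(1+\mathcal E)C_\lambda'\big)^2\,\frac{s\log((p+1)n)}{n}.$$

*Proof.* See Section A.2. □

This is the inequality of ZCF's Theorem 3.2 with $C_{\sup}=1$; the constant in their Appendix B.2 exceeds $64$. No upper bound on the density is needed.

*Remark* 3.1 (Dimension). All quantities in Theorem 3.1, including $p$ and $C_X$, may depend on $n$. If $C_X$ is constant, as in ZCF, then (3.1) forces $p$ to be bounded. If $C_X$ grows while $\underline f$ is fixed and $\delta_n\to0$, Assumption 5(ii) requires $p^3=o(n)$. A theorem for $p>n$ would need different hypotheses from ZCF's, and we do not claim one.

*Remark* 3.2 (Thresholding). Suppose that the fits are afterwards hard-thresholded at a level $\varepsilon\ge t$, and that all nonzero true coefficients exceed $\varepsilon+t$ in absolute value. On the event of Theorem 3.1, thresholding sets the coordinates outside $S(v_l)$ to zero and keeps the others. The bound therefore holds for the thresholded fits too.

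The last result shows that Assumption 5 cannot be removed by a better proof.

**Proposition 3.1** (Both conditions are needed). *Let $\lambda$ satisfy (3.2) with fixed constants. For each part of Assumption 5 there are a fixed distribution, grids and cutoffs with the following properties. Assumptions 1–4 and the other part of Assumption 5 hold for large $n$, as do ZCF's Assumptions 2–8 with the density lower bounds made local. Yet $\max_l\|\hat\gamma(v_l)-\gamma_0(v_l)\|$ exceeds a positive constant w.p.a.1.*

*Proof.* See Appendix B. □

## Conclusions

For normalized, norm-bounded covariates satisfying a restricted eigenvalue condition, ZCF's uniform rate follows from Hoeffding's lemma, two counting bounds and convexity. The argument needs a local density bound, an uncensored starting quantile and a cutoff that dominates the error bound. If either of the last two conditions is dropped, the estimator can be inconsistent. We have not addressed ZCF's second stage or their copula estimator.

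## Appendix A Proofs of the Lemma and the Theorem

We use three textbook facts.

- **(F1)** If $Z$ takes values in an interval of length $c$, then $Ee^{-\theta Z}\le\exp(-\theta EZ+\theta^2c^2/8)$ for all real $\theta$ (Hoeffding (1963)).
- **(F2)** The complement of $n$ hyperplanes in $\mathbb R^p$ has at most $\sum_{k\le p}\binom nk\le(n+1)^p$ components (Matoušek (2002), Section 6.1).
- **(F3)** The unit sphere of $\mathbb R^p$ contains an $\epsilon$-net of at most $(1+2/\epsilon)^p$ points (Vershynin (2018), Corollary 4.2.13).

### A.1 Proof of Lemma 3.1

A density integrates to one, so $2\underline f\delta_n\le1$. By Assumption 5(ii),

$$z:=\underline fC_Xt\le1/3.$$

Fix $l$ and $\Delta$ with $\|\Delta\|=t$. Write $v=v_l$, $u_i=X_i'\Delta$ and $\mathbf X=(X_1,\dots,X_n)$. Note that $|u_i|\le\delta_n$ and $\underline f|u_i|\le z$.

**One observation.** We have

$$Z_{li}(\Delta)=\int_0^{u_i}\big(1\{Y_i\le q_{li}+r\}-v\big)\,dr,$$

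which lies between $-vu_i$ and $(1-v)u_i$. Suppose that $q_{li}\ge0$. The conditional distribution function of $Y_i$ equals that of $Y_i^*$ on $[0,\infty)$ and is nowhere larger. So for $0\le r\le\delta_n$, Assumption 4 gives

$$P(Y_i\le q_{li}+r\mid\mathbf X)\ge v+\underline fr,\qquad P(Y_i\le q_{li}-r\mid\mathbf X)\le v-\underline fr.$$

Integrating, $E[Z_{li}(\Delta)\mid\mathbf X]\ge\underline fu_i^2/2$. By (F1) with $\theta=\underline f$,

$$E\big[e^{-\underline fZ_{li}(\Delta)}\mid\mathbf X\big]\le\exp\big(-\tfrac38\underline f^2u_i^2\big)\le1-\tfrac13\underline f^2u_i^2.\tag{A.1}$$

The last step uses $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\underline f^2u_i^2\le1/9$.

**All subsamples.** For $J\in\mathcal J_l$, conditional independence, (A.1) and (3.4) give

$$E\Big[e^{-\underline f\sum_{i\in J}Z_{li}(\Delta)}\,\Big|\,\mathbf X\Big]\le\prod_{i=1}^n\Big(1-\tfrac13\underline f^2u_i^2\,1\{q_{li}>\delta_0\}\Big).$$

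The right side does not depend on $J$. Its expectation is $(1-\underline f^2Q_v(\Delta)/3)^n\le e^{-n\underline f^2Q_v(\Delta)/3}$.

Shrinking $\beta$ slightly moves it off the hyperplanes $\{\beta:X_i'\beta=\delta_n\}$ without changing the set it selects. Thus $|\mathcal J_l|\le(n+1)^p$ by (F2), and

$$E\sum_{J\in\mathcal J_l}e^{G_{lJ}(\Delta)}\le(n+1)^p,\qquad\text{where}\quad G_{lJ}(\Delta)=\frac{n\underline f^2}{3}Q_{v_l}(\Delta)-\underline f\sum_{i\in J}Z_{li}(\Delta).\tag{A.2}$$

**All directions and levels.** By (F3), the sphere $\|\Delta\|=t$ has a $(2t/n)$-net of at most $(n+1)^p$ points. By (A.2), Markov's inequality and $n+1\le e^\ell$, the probability that $G_{lJ}>3p\ell-1$ for some $l$, some $J\in\mathcal J_l$ and some net point is at most

$$(L_n+1)(n+1)^{2p}e^{1-3p\ell}\le(L_n+1)e^{1-\ell}\le2(L_n+1)/n.$$

On the sphere, $Z_{li}$ is $C_X$-Lipschitz and $Q_{v_l}$ is $2C_X^2t$-Lipschitz. Moving to the nearest net point therefore changes $G_{lJ}$ by at most $2z+4z^2/3<1$. Outside the exceptional event, $G_{lJ}\le3p\ell$ on the whole sphere, which is the claim. □

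### A.2 Proof of Theorem 3.1

Work on the intersection of $\Omega$ with the event of Lemma 3.1. We prove $\|\hat\gamma(v_l)-\gamma_0(v_l)\|<t$ by induction on $l$.

**The selected subsample belongs to $\mathcal J_l$.** For $l=0$, this is Assumption 5(i). For $l\ge1$, the induction hypothesis and Assumptions 2 and 5(ii) give

$$|X_i'\hat\gamma(v_{l-1})-q_{li}|\le C_Xt+C_XC_L(v_{l-1}-v_l)\le\delta_n.$$

So every selected observation has $q_{li}>0$, and every observation with $q_{li}>\delta_0$ is selected. This gives (3.4).

**The objective is larger on the sphere than at its center.** Write $S=S(v_l)$ and

$$F(\Delta)=\sum_{i\in\hat J_l}Z_{li}(\Delta)+\lambda D(\Delta),\qquad D(\Delta)=\|\gamma_0(v_l)+\Delta\|_{1,n}-\|\gamma_0(v_l)\|_{1,n}.$$

Put $b=t\sqrt{n\ell}$. By (3.1) and (3.3), $b>3p\ell/\underline f$. For $\|\Delta\|=t$, Lemma 3.1 and the definition of $\Omega$ therefore give

$$F(\Delta)>\frac{n\underline f}{3}Q_{v_l}(\Delta)+\lambda D(\Delta)-b,\qquad D(\Delta)\ge(1-\mathcal E)\|\Delta_{S^c}\|_1-(1+\mathcal E)\|\Delta_S\|_1.$$

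*Case 1: $\Delta\in\mathcal A_{v_l}$.* Assumption 3, (3.3) and $C_X\ge1$ give

$$\frac{n\underline f}{3}Q_{v_l}(\Delta)\ge\frac{n\underline f\sigma_{\min}^2t^2}{3}\ge\big(1+(1+\mathcal E)C_\lambda'\big)\sqrt s\,b.$$

Since $\|\Delta_S\|_1\le\sqrt s\,t$, we also have $\lambda D(\Delta)\ge-(1+\mathcal E)C_\lambda'\sqrt s\,b$. Hence $F(\Delta)>\sqrt s\,b-b\ge0$.

*Case 2: $\Delta\notin\mathcal A_{v_l}$.* Here $(1+\mathcal E)\|\Delta_S\|_1<\mathcal E(1-\mathcal E)\|\Delta_{S^c}\|_1$. In particular $\|\Delta_{S^c}\|_1\ge\|\Delta\|_1/2\ge t/2$. By (3.2),

$$\lambda D(\Delta)\ge\lambda(1-\mathcal E)^2\|\Delta_{S^c}\|_1\ge\sqrt2\,b.$$

Since $Q_{v_l}\ge0$, again $F(\Delta)>0$.

**Conclusion.** The function $F$ is convex, $F(0)=0$, and $\hat\Delta=\hat\gamma(v_l)-\gamma_0(v_l)$ minimizes it. So $F\le0$ on the segment from $0$ to $\hat\Delta$. That segment cannot meet the sphere, and therefore $\|\hat\Delta\|<t$. □

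## Appendix B Proof of Proposition 3.1

Rescaling a covariate changes neither the fitted values nor the weighted penalty. We therefore describe the designs before normalization. In both, $V$ is uniform on $[0,1]$ and independent of $X$, the grid is equally spaced, and $\delta_0=1$.

In each design, $X$ has finite support, $\gamma_0$ is affine in $v$, and $Y^*$ is conditionally uniform on a nondegenerate interval. The support points with $x'\gamma_0(v)>1$ span $\mathbb R^p$. The tuning satisfies $\delta_n\to0$, $L_n\delta_n\to\infty$ and $L_n=o(\sqrt n)$. These facts give Assumptions 1–4 for large $n$. They also give ZCF's remaining assumptions if the outcome equation is $X'\gamma_0(U)$, with $U$ an independent uniform variable.

### B.1 Dropping Assumption 5(i)

Let $X=(1,\xi)'$ with $\xi$ uniform on $\{-1,0,1\}$, and let $Y^*=1+V+4\xi$. Take $\mathcal U=[1/4,3/4]$, $v_0=3/4$, $\delta_n=n^{-1/4}$ and $L_n=\lceil n^{1/3}\rceil$. Assumption 5(ii) holds for large $n$.

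When $\xi=-1$, we have $Y=0>X'\gamma_0(v_0)$. The gradient of $E\rho_{v_0}(Y-X'\gamma)$ at $\gamma_0(v_0)$ is thus $-v_0(1,-1)'/3\ne0$. So some fixed $\gamma$ has a smaller population loss than every point of a small closed ball around $\gamma_0(v_0)$. At $l=0$, the objective (2.2) converges in probability to the population loss, uniformly on compact sets. Hence $\hat\gamma(v_0)$ lies outside that ball w.p.a.1. □

### B.2 Dropping Assumption 5(ii)

In this example the penalty causes some censored observations to be selected, and the selection then enters a cycle that it never leaves.

**Design.** Let $\xi_1=(1,0,0)'$, $\xi_2=(0,2,-1)'$, $\xi_3=(-2,5,-2)'$ and $\mathbf 1=(1,1,1)'$. Then $\xi_k'\mathbf 1=1$, and

$$H=\sum_k\xi_k\xi_k'=\begin{pmatrix}5&-10&4\\-10&29&-12\\4&-12&5\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}1&2&4\\2&9&20\\4&20&45\end{pmatrix}.$$

Small constants $\kappa,\eta>0$ are chosen below. Let $(B,\xi)$ equal $(1,\pm\xi_k)$ with probability $(1\pm\kappa)/9$, and $(0,e_j)$ with probability $1/9$, for $j,k=1,2,3$. Call $(0,e_j)$ *atom $j$*. Set

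$$X=(B+\xi'\mathbf 1,\,-\xi')',\qquad Y^*=B(1+V)+\kappa(V-\tfrac12)\,\xi'\mathbf 1.$$

Write $\gamma=(a,\,a\mathbf 1'-\theta')'$, so that $X'\gamma=aB+\xi'\theta$. The true values are $a=1+v$ and $\theta=-h\mathbf 1$, where $h=\kappa(\frac12-v)$. The root mean squares of the last three covariates form the vector $g/3$, where $g=(\sqrt{11},\sqrt{59},\sqrt{11})'$.

Let the grid run from $1/2$ down to $1/2-\eta$, with $L_n=\lceil\sqrt n/(\log n)^{1/4}\rceil$. Put $\mu=3\lambda/(2n)$ and $\delta_n=\mu/2$. Then $\mu\asymp\sqrt{\log n/n}$, and $h$ increases by $o(\mu)$ at each step. Assumption 5(i) holds because $X'\gamma_0(1/2)=3B/2$.

**One step in the population.** Suppose that the selected cells are the six with $B=1$ and the atoms in $W\subseteq\{1,2,3\}$. Consider the population version of (2.2), with population penalty weights. Near $(a,\theta)=(3/2,0)$, all coordinates of $\gamma$ are positive and the objective separates in $a$ and $\theta$. The part in $a$ is minimized at $1+v+O(\mu)$. For $\theta_W\ge0$, nine times the part in $\theta$ equals, up to a constant,

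$$R(\theta)=(\theta+h\mathbf 1)'H(\theta+h\mathbf 1)-2\mu g'\theta+\frac1{2\kappa}\sum_{j\in W}(\theta_j+h)^2.$$

When $j\in W$ and $\theta_j<0$, censoring replaces the $j$th summand by a linear function of slope $-v$.

Let $\theta^W$ minimize $R$ subject to $\theta_W=0$. Since $-H\mathbf 1=(1,-7,3)'$,

$$\begin{aligned}
\theta^{\{1,2,3\}}&=0,\\
\theta^{\emptyset}&=\mu H^{-1}g-h\mathbf 1,\\
\theta^{\{2,3\}}&=\big((\mu g_1+h)/5,\ 0,\ 0\big)',\\
\theta^{\{1\}}&=\big(0,\ \mu(5g_2+12g_3)+h,\ \mu(12g_2+29g_3)+3h\big)'.
\end{aligned}\tag{B.1}$$

Let $\theta^W+d$ minimize $R$ subject to $\theta_W\ge0$, so that $d_W\ge0$. At $\theta^W$, the derivative $\partial_jR$ vanishes for $j\notin W$. For $j\in W$ it is at least $h/\kappa-C(\mu+h)$, where $C$ is an absolute constant, and hence at least $-C\mu$ if $\kappa\le1/C$. Therefore

$$0\ge R(\theta^W+d)-R(\theta^W)\ge d'Hd+\sum_{j\in W}\Big(\frac{d_j^2}{2\kappa}-C\mu d_j\Big)\ge d'Hd-\tfrac32C^2\kappa\mu^2.$$

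Fix $\kappa$ so small that this forces $\|d\|\le\mu/20$.

Both $\theta^W+d$ and the gradient there of the first two terms of $R$ are $O(\mu+h)$. Fix $\eta$ so small that, for large $n$, the point lies well inside the neighborhood considered above and each coordinate of that gradient is less than $v$. The slope $-v$ then makes it unprofitable to move any $\theta_j$, $j\in W$, below zero. By convexity, $\theta^W+d$ is the unconstrained population minimizer.

**One step in the sample.** The derivative of the sample loss in a cell $x$, with respect to its fitted value $y$, is $n^{-1}\sum_i1\{X_i=x\}(1\{Y_i\le y\}-v)$ almost everywhere. An empirical distribution function has uniform error $O_p(n^{-1/2})$ (Massart (1990)), and $\hat\sigma_j$ has error of the same order. So the sample and population objectives differ by a function with Lipschitz constant $O_p(n^{-1/2})$, uniformly in $v$ and $W$.

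Both objectives are convex, and the population objective is uniformly strongly convex on a ball of fixed radius around its minimizer. Their minimizers thus differ by $O_p(n^{-1/2})=o_p(\mu)$. Consequently, w.p.a.1 and for all $v$ and $W$ at once, the cells with $B=1$ are selected again and

$$\|\hat\theta-\theta^W\|\le\mu/10.\tag{B.2}$$

On this event, atom $j$ is selected for the next step if $\theta_j^W>0.6\mu$, and is not selected if $\theta_j^W\le0.4\mu$.

**The cycle.** Since $g_1/5>0.6$, (B.1) gives, for every $h\ge0$ on the grid, the transitions

$$\{1,2,3\}\to\emptyset,\qquad\{2,3\}\to\{1\},\qquad\{1\}\to\{2,3\}.$$

Moreover, $31\mu-h<\theta_1^\emptyset<32\mu-h$, and both $\theta_2^\emptyset$ and $\theta_3^\emptyset$ exceed $\theta_1^\emptyset+\mu$.

The procedure starts at $W=\{1,2,3\}$ and at first alternates with $\emptyset$. The transition $\emptyset\to\{1,2,3\}$ is impossible once $h\ge32\mu$, so there is a first step at which it fails. Two steps earlier we had $\theta_1^\emptyset>0.4\mu$. At the failing step, $\theta_2^\emptyset$ and $\theta_3^\emptyset$ therefore exceed $1.4\mu-o(\mu)$, and the next state is $\{2,3\}$.

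From then on, $W$ alternates between $\{2,3\}$ and $\{1\}$. At the last grid point, (B.2) gives $|\hat\theta_j|\le\mu/10\to0$ for each $j$ in the nonempty set $W$. The true value of that coordinate is the negative constant $-\kappa\eta$. □
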